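# Tight Drift Bounds for Tracking with a Frame Reservoir under Gaussian Registration Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tracker that stores few frames must choose between recent ones, which match the target well, and old ones, which carry less accumulated error. Yao et al. make this choice with a reservoir whose weights grow with time. We determine how much better it can be made in a relative measurement model. The target moves arbitrarily, and matching against a stored frame of age $a$ incurs an independent Gaussian error of variance $a^\alpha$, with $0<\alpha<2$ known. Drift is the squared tolerance needed for a fixed success rate over $T$ frames. For every fixed number $N$ of stored frames, we find the optimal drift up to constant factors. At $\alpha=1$ it is $\Theta(T^{1/(2N-1)})$. By contrast, a fixed-size reservoir has drift $\Omega(T)$ with weights $q^t$ for fixed $q>1$, and $\Omega(T^{\alpha/2})$ with any preset nondecreasing weights. Two well-scheduled frames therefore beat every such reservoir by a power of $T$. We also find the number of frames needed for bounded drift. It has order $\log\log T$, $\log^2T$ and $T^{\alpha-1}$ for $\alpha<1$, $\alpha=1$ and $\alpha>1$, respectively.

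## 1 Introduction

An adaptive tracker is told where its target is only once. Every later training example is labelled by the tracker itself, so localisation errors pass into the appearance model and accumulate [1]. Keeping old frames counteracts this drift, but an old frame becomes harder to match as the target changes.

Yao et al. [2] address this conflict by training on a weighted reservoir, in which recent examples are favoured and older ones survive with some probability. They argue that the mixture helps a tracker recover from drift. Their regret bound, however, concerns the loss on the stored examples and not the distance from the true target. It leaves open how much drift a memory of $N$ frames makes unavoidable, and how close a time-weighted reservoir comes to that limit.

We study both questions in a model that isolates the choice of frames. Each stored frame gives a noisy measurement of the displacement of the target since that frame. The errors are independent and Gaussian, their variance is a power of the frame's age, and no motion prior is available.

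**Contribution** Within this model: 1) We prove a lower bound on drift for all trackers with $N$ stored frames, including randomised and data-dependent ones. 2) We construct a schedule that matches it up to constants for every fixed $N$, and we determine the order of the memory needed for bounded drift. 3) We prove that a reservoir of fixed size $N\ge2$ is polynomially suboptimal for all preset nondecreasing weights. With suitable non-monotone weights, the same sampling algorithm attains the optimum.

### 1.1 Related work

Rahimi et al. [3] register each frame against several earlier ones and combine the results probabilistically. Their tracker stabilises when the motion stays in a finite domain. We treat the opposite case, in which old appearances do not return. MFT [4] reduces drift empirically by chaining flows over logarithmically spaced time gaps, treating their errors as independent.

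Barooah and Hespanha [5] identify the optimal error of estimation from relative measurements with an effective resistance. Resistances of one-dimensional networks with power-law conductances are estimated in [6]. In these works the graph is given. Here the tracker chooses it under a memory constraint, so a lower bound must cover all admissible graphs. We know of no earlier bounds for this problem.

We borrow the electrical analogy and the method of test potentials, including logarithmic ones [7]. Storing snapshots at geometrically spaced resolutions, as we do for Theorem 2, is a familiar device in data streams [8].

**Weighted reservoir tracking.** In [2], frame $t$ offers several training examples of weight $\lambda_t=q^t$, with $q=1.8$ in the experiments. Each example receives a key $U^{1/\lambda_t}$, with $U$ independent and uniform on $(0,1)$, and the $N$ largest keys are kept. Efraimidis and Spirakis [9] show that the kept set is distributed as $N$ successive draws without replacement, each with probability proportional to weight. Yao et al. then train a structured SVM on this set.

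We keep their retention rule and replace the SVM by an arbitrary estimator acting on the measurements defined below. Our results thus concern the retention rule and do not dispute their experiments.

## 2 Drift with Bounded Memory

In this section we define the model, relate drift to conductance, and state the optimal bounds.

### 2.1 Success Rate and Drift

Fix $\alpha\in(0,2)$. The target has unknown positions $\theta_1,\dots,\theta_T\in\mathbb R^2$, and $\theta_0=0$. The tracker has $N$ slots, all initially holding frame $0$. At time $t$, a slot holding frame $s$ returns

$$Y_{st}=\theta_t-\theta_s+(t-s)^{\alpha/2}\,\xi, \tag{1}$$

where $\xi$ is a fresh standard Gaussian vector in $\mathbb R^2$. The tracker outputs $\hat\theta_t$ and may then overwrite any of its slots with frame $t$. A discarded frame cannot be recovered.

Only the storage of frames is limited. The tracker knows $\alpha$ and $T$, remembers all measurements, and may use them and its own randomness to decide what to store.

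Following the evaluation in [2], we count the frames on which the target is found. The *success rate* at tolerance $r$ is

$$\inf_\theta\ \frac1T\sum_{t=1}^T\Pr\big(\|\hat\theta_t-\theta_t\|\le r\big).$$

Fix $p\in(0,1)$. The *drift* of a tracker is the infimum of $r^2$ over tolerances at which its success rate is at least $p$. We write $\mathrm{Drift}(N,T)$ for the infimum over all trackers. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\alpha$ and $p$, which may change from line to line.

### 2.2 Memory and Conductance

A run of the tracker defines a multigraph on $\{0,\dots,T\}$ with one edge $(s,u)$ for each measurement $Y_{su}$. Define the energy of a function $\varphi$ and the conductance of frame $t$ by

$$\mathcal E(\varphi)=\sum_{\text{edges }(s,u)}\frac{(\varphi(u)-\varphi(s))^2}{(u-s)^\alpha},\qquad G_t=\min\{\mathcal E(\varphi):\varphi(0)=0,\ \varphi(t)=1\}.$$

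The following form of the electrical analogy covers adaptive trackers.

**Proposition 1 (Conductance Bound).** *Suppose that, for every trajectory, the expected number of frames with $G_t>\kappa$ is at most $pT/2$. Then the tracker has drift at least $p/\kappa$. This holds even if it may revise all its outputs at time $T$.*

All proofs are in the supplementary material that follows the references.

### 2.3 Drift Bounds

Put $\rho=(2-\alpha)/\alpha$ and define

$$x_1=\max(1,1/\alpha),\qquad x_k=\frac2\alpha+\rho\,x_{k-1}. \tag{2}$$

Explicitly,

$$x_N=\begin{cases}\dfrac{\rho^{N-1}/\alpha-1}{1-\alpha},&\alpha<1,\\[2mm] 2N-1,&\alpha=1,\\[1mm] \dfrac{1-(2-\alpha)\rho^{N-1}}{\alpha-1},&\alpha>1.\end{cases}$$

In all cases $(\alpha-1)x_k<1$, and hence

$$x_{k-1}<\frac{1+x_{k-1}}\alpha=\frac{x_{k-1}+x_k}2<x_k. \tag{3}$$

**Theorem 1 (Optimal Drift).** *In model (1), for all $N,T\ge1$,*

$$c_N\,T^{1/x_N}\le 1+\mathrm{Drift}(N,T)\le C_N\,T^{1/x_N},$$

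*where the positive constants depend only on $\alpha$, $p$ and $N$. For $\alpha<1$ they can be taken independent of $N$.*

For $\alpha\ge1$, a second bound covers memories that grow with $T$.

**Theorem 2 (Large Memory).** *In model (1), let $\Psi(T)=\log^2T$ if $\alpha=1$, and $\Psi(T)=T^{\alpha-1}$ if $1<\alpha<2$. For all $N\ge1$ and $T\ge2$,*

$$1+\mathrm{Drift}(N,T)\ge c\,\Psi(T)/N.$$

*If $N\ge8\log_2T$, then also $\mathrm{Drift}(N,T)\le C\,(1+\Psi(T)/N)$.*

Since $x_N=\Theta(\rho^N)$ for $\alpha<1$, the two theorems give the following.

**Corollary 1 (Memory for Bounded Drift).** *In model (1), $\mathrm{Drift}(N(T),T)$ stays bounded as $T\to\infty$ if and only if*

- *$N(T)\ge\log_\rho\log T-O(1)$, when $\alpha<1$;*
- *$N(T)=\Omega(\log^2T)$, when $\alpha=1$;*
- *$N(T)=\Omega(T^{\alpha-1})$, when $1<\alpha<2$.*

In particular, unbounded drift in this model is caused entirely by the limit on memory.

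## 3 Tracking with Nested Keyframes

We first explain the recursion (2). Suppose that $k-1$ slots can track for $D$ frames with variance $V$. An old keyframe can then be matched against about $D$ frames and the results averaged. It therefore stays useful until the age $L$ at which $L^\alpha/D\approx V$.

To replace it, we briefly borrow a second slot and match a small fraction of $L$ frames against both the old and the new keyframe. This handover adds variance about $L^{\alpha-1}$. We can afford about $VL^{1-\alpha}$ handovers, which cover $VL^{2-\alpha}=V^{2/\alpha}D^\rho$ frames.

### 3.1 The Schedule

Let $\lfloor z\rfloor_2$ be the largest number $2^i\le z$ with $i\in\mathbb Z$. Let $m_0$ be the least power of two that is at least $8/(1-p)$, and put $m_k=2^km_0$. For a variance budget $V$, define

$$D_1=\lfloor V^{x_1}\rfloor_2,\qquad L_k=\big\lfloor (VD_{k-1}/m_k^3)^{1/\alpha}\big\rfloor_2,\qquad D_k=\big\lfloor VL_k^{2-\alpha}/m_k^3\big\rfloor_2\quad(k\ge2). \tag{4}$$

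Section A.3 shows that for large $V$,

$$m_1\le D_1,\qquad m_kD_{k-1}\le L_k,\qquad m_kL_k\le D_k\quad(2\le k\le N). \tag{5}$$

These numbers are powers of two, so all subdivisions below are exact.

---

**Algorithm 1** Level-$k$ block starting at frame $b$

**Require:** $k$ slots during the times $(b,b+D_k]$. For each time $v$ in the block, it produces an estimate $X_k(v)$ of $\theta_v-\theta_b$.

1. If $k=1$ and $\alpha\le1$, hold frame $b$ and put $X_1(v)=Y_{bv}$.
2. If $k=1$ and $\alpha>1$, always hold the previous frame and put $X_1(v)=\sum_{w=b+1}^vY_{w-1,w}$.
3. If $k\ge2$, put $S_0=0$. For $i=0,\dots,D_k/L_k-1$:
   - **Epoch.** Hold the keyframe $u_i=b+iL_k$ throughout $(u_i,u_i+L_k]$.
   - **Handover.** If $i\ge1$, also hold $u_{i-1}$ during the first $L_k/m_k$ times $v$ of the epoch. Put $S_i=S_{i-1}+\operatorname{mean}_v(Y_{u_{i-1}v}-Y_{u_iv})$.
   - **Recursion.** Tile the rest of the epoch with level-$(k-1)$ blocks, using the other $k-1$ slots.
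   - **Calibration.** For each such sub-block, put $R=\operatorname{mean}_v(Y_{u_iv}-X_{k-1}(v))$, taken over its first $D_{k-1}/m_{k-1}$ times.
   - For every $v$ in the epoch, put $X_k(v)=S_i+Y_{u_iv}$.

---

The tracker runs one block from frame $0$, at the least level $k^*$ with $D_{k^*}\ge T$, and stops at time $T$. Call $t$ *regular* if it lies in no handover and no calibration. At a regular time the output is

$$\hat\theta_t=X_1(t)+\sum_{k=2}^{k^*}\big(S^{(k)}+R^{(k)}\big). \tag{6}$$

Here $S^{(k)}$ belongs to the level-$k$ epoch containing $t$, and $R^{(k)}$ to its sub-block containing $t$. At other times the output is arbitrary.

### 3.2 Realisation by Weights

The sampling algorithm of [2] can run this schedule if each frame is weighted by the time of its last use.

**Proposition 2 (Expiry Weights).** *Fix a schedule with $N$ slots that is deterministic and independent of the measurements. Let $d(s)$ be the last time at which it holds frame $s$, with $d(s)=s$ if it never does. Give a reservoir of size $N$ one example per frame, with weight $\lambda_s=q^{d(s)}$, where $q>1$. With probability at least $1-T^2/q$, the reservoir contains at every time all frames held by the schedule.*

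Both of our upper bounds use such schedules. Apply them with success rate $(1+p)/2$ and take $q\ge2T^2/(1-p)$. The resulting weighted reservoirs attain the upper bounds of Theorems 1 and 2.

## 4 Comparison with Time-Weighted Reservoirs

We now consider weights that favour recent frames. Each frame offers the same number $n\ge1$ of examples. Each kept example occupies a slot and yields a measurement (1), and slots not yet filled hold frame $0$. The weights are fixed in advance, but may depend on $\alpha$, $N$ and $T$.

**Theorem 3 (Reservoir Drift).** *In model (1), suppose the frames are chosen by a weighted reservoir with $0<\lambda_0\le\dots\le\lambda_T$. Whatever estimator is used, the drift $\Delta$ satisfies*

$$1+\Delta\ge\frac{c\,T^{\alpha/2}}{\gamma(N)},\qquad \gamma(N)=\begin{cases}N,&\alpha<1,\\ N\sqrt{\log 2N},&\alpha=1,\\ N^{\alpha(3-\alpha)/2},&\alpha>1.\end{cases}$$

*If $\lambda_t=q^t$ with $q>1$, then also*

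$$\Delta\ge\frac{c\,T}{N\max\{2N,\ q/(q-1)\}^{2-\alpha}}.$$

**Fixed memory** By (2), $x_2>2/\alpha$. As $T\to\infty$, Algorithm 1 with two slots therefore beats every such reservoir of fixed size by a power of $T$. Table 1 gives examples.

**Table 1.** Exponent of $T$ in the drift, for fixed memory

| $\alpha$ | Weights $q^t$, fixed $q$ | Nondecreasing weights | Optimal, $N=1$ | $N=2$ | $N=3$ | $N=4$ |
|---|---|---|---|---|---|---|
| $1/2$ | $\ge1$ | $\ge1/4$ | $1/2$ | $1/10$ | $1/34$ | $1/106$ |
| $1$ | $\ge1$ | $\ge1/2$ | $1$ | $1/3$ | $1/5$ | $1/7$ |
| $3/2$ | $\ge1$ | $\ge3/4$ | $1$ | $3/5$ | $9/17$ | $27/53$ |

**Bounded drift** Table 2 compares Theorem 3 with Corollary 1. There is a gap in the last row as well, since $(\alpha-1)(3-\alpha)<1$.

**Table 2.** Slots needed for bounded drift

| | Nondecreasing weights | Optimal |
|---|---|---|
| $\alpha<1$ | $\Omega(T^{\alpha/2})$ | $\log_\rho\log T+O(1)$ |
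| $\alpha=1$ | $\Omega(\sqrt{T/\log T})$ | $\Theta(\log^2T)$ |
| $1<\alpha<2$ | $\Omega(T^{1/(3-\alpha)})$ | $\Theta(T^{\alpha-1})$ |

## 5 Conclusion

Under independent Gaussian registration errors with power-law variance, we have determined the order of the optimal drift for every fixed memory, and of the memory needed for bounded drift. A weighted reservoir can attain these limits. For fixed $N\ge2$, however, it falls polynomially short if its weights are preset and nondecreasing.

The bounds are for the success rate, and Algorithm 1 gives up a small fraction of the frames to maintain its keyframes. We have not determined the optimal exponent when every frame must be accurate, when errors are correlated, or when a motion prior is available.

## References

1. Matthews, I., Ishikawa, T., Baker, S.: The template update problem. IEEE Trans. on PAMI **26** (2004) 810–815
2. Yao, R., Shi, Q., Shen, C., Zhang, Y., van den Hengel, A.: Robust tracking with weighted online structured learning. In: Proc. ECCV. (2012)
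3. Rahimi, A., Morency, L.P., Darrell, T.: Reducing drift in parametric motion tracking. In: Proc. ICCV. (2001)
4. Neoral, M., Šerých, J., Matas, J.: MFT: Long-term tracking of every pixel. arXiv:2305.12998 (2023)
5. Barooah, P., Hespanha, J.P.: Estimation from relative measurements: Electrical analogy and large graphs. IEEE Trans. Signal Process. **56** (2008) 2181–2193
6. Caputo, P., Faggionato, A., Gaudillière, A.: Recurrence and transience for long range reversible random walks on a random point process. Electron. J. Probab. **14** (2009)
7. Lyons, R., Peres, Y.: Probability on Trees and Networks. Cambridge University Press (2016)
8. Aggarwal, C.C., Han, J., Wang, J., Yu, P.S.: A framework for clustering evolving data streams. In: Proc. VLDB. (2003)
9. Efraimidis, P.S., Spirakis, P.G.: Weighted random sampling with a reservoir. Inf. Process. Lett. **97** (2006) 181–185

## Supplementary Material

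Intervals of time consist of integers. Variances and standard deviations are per coordinate.

### A.1 Proof of Proposition 1

Give $\theta_1,\dots,\theta_T$ independent $\mathcal N(0,\tau^2I)$ priors. Condition on the tracker's randomness and on all measurements. Each storage decision is a function of this randomness and of earlier measurements. The likelihood is therefore the product of the Gaussian densities (1) over the realised edges.

It follows that the two coordinates of the trajectory are independent Gaussian vectors under the posterior. Their common precision matrix $Q$ satisfies $z^\top Qz=\mathcal E(z)+\|z\|^2/\tau^2$, where $z(0)=0$.

Let $\varphi$ attain $G_t$. By truncation we may assume $0\le\varphi\le1$. Cauchy–Schwarz gives

$$1=\varphi(t)^2\le(Q^{-1})_{tt}\;\varphi^\top Q\varphi\le(Q^{-1})_{tt}\,(G_t+T/\tau^2).$$

The posterior density of $\theta_t$ is at most $1/(2\pi(Q^{-1})_{tt})$. So every disc of radius $r$ has posterior probability at most $r^2(G_t+T/\tau^2)/2$.

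Averaging over $t$, the prior and the run bounds the success rate by $p/2+r^2(\kappa+T/\tau^2)/2$. Letting $\tau\to\infty$, a success rate of $p$ forces $r^2\ge p/\kappa$. ∎

### A.2 Proof of Theorem 1: Lower Bound

The idea is that $N$ slots cannot occupy $N+1$ time scales. At each time we find an unoccupied scale and build a potential of low energy there.

**Scales.** The sequences defined here are local to this proof. Let $V\ge1$, $\delta=p/28$, $\eta_j=\delta/j^3$ and $D_0=1$. For $j=1,\dots,N$, put

$$A_j=D_{j-1}+(j^3VD_{j-1})^{1/\alpha},\qquad L_j=4\lceil A_j/\eta_j\rceil,\qquad D_j=D_{j-1}+\lceil h_j/\eta_j\rceil,$$

where

$$h_1=4L_1+V\max(1,L_1^{1-\alpha}),\qquad h_j=jVL_j^{2-\alpha}\quad(j\ge2).$$

The sequences $D_j$ and $L_j$ are increasing. Put $L_{N+1}=\infty$.

**Lemma 1.** *If $D_N\le\delta T$, then in every run all but at most $14\delta T$ frames satisfy $G_t\le C/V$, where $C$ depends only on $\alpha$.*

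*Proof.* A *tenure* $(s,e]$ is a maximal period during which one slot holds frame $s$. It is *active* at the times in $(s,e]$, its length is $e-s$, and its edges are $(s,u)$ for $s<u\le e$. It has *class* $j\ge1$ if its length lies in $(L_j,L_{j+1}]$. Exactly $N$ tenures are active at each time.

*Step 1: types.* Let $n_j(v)$ count the tenures active at $v$ with length at most $L_j$. The *type* of $v$ is the largest $k\in\{1,\dots,N\}$ with $n_k(v)\ge k$, or $0$ if there is none. If $v$ has type $k$, then $n_j(v)\le j-1$ for $k<j\le N$. This has two consequences.

- (a) Exactly $N-k$ active tenures have class greater than $k$. We call them the *long* tenures of $v$. If $k\ge1$, the other $k$ have length at most $L_k$.
- (b) For each $j>k$, at most $j$ active tenures have class $j$.

For (a), use $k\le n_k(v)\le n_{k+1}(v)\le k$ when $1\le k<N$; the cases $k=0$ and $k=N$ are immediate. For (b), use $n_{j+1}(v)\le j$ when $j<N$; the case $j=N$ is trivial.

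*Step 2: discarding exceptional frames.* We discard three sets.

(i) Discard $t<D_N$. This removes at most $\delta T$ frames.

(ii) Discard $t$ if one of its long tenures $(s,e]$, of class $j$, has $t-s\le2A_j$ or $e-t+1\le2A_j$.

To count these frames, fix $j$. We may assume $L_j<T$, since otherwise class $j$ is empty. Split $[1,T]$ into at most $3T/L_j$ intervals of at most $L_j/2$ times, and note that $2A_j\le\eta_jL_j/2\le L_j/2$.

In one interval, let $t^*$ be the last frame discarded by the first condition with class $j$. Every tenure responsible for such a discard in this interval has $s<t^*\le s+L_j<e$, so it is active at $t^*$. By (b) there are at most $j$ such tenures, and each accounts for at most $2A_j$ frames. The second condition is symmetric, using the first discarded frame of the interval. The total is at most $\sum_j3j\eta_jT\le5\delta T$.

(iii) Discard $t$ of type $k\ge1$ if $(t-D_k,t]$ or $(t,t+D_k]$ contains fewer than $h_k$ frames of type $k$.

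Split $[1,T]$ into at most $2T/D_k$ intervals of at most $D_k$ times. In each interval, only the first $\lceil h_k\rceil-1$ and the last $\lceil h_k\rceil$ frames of type $k$ can be discarded, which is at most $3h_k$ frames. The total is at most $\sum_k6\eta_kT\le8\delta T$.

*Step 3: long tenures.* Fix a remaining frame $t$, of type $k$, and put $D=D_k$ and $W=(t-D,t+D]\cap[1,T]$. In Step 4 we construct $\varphi$ with values in $[0,1]$, with $\varphi(t)=1$, and with $\varphi(u)=0$ whenever $|u-t|\ge D$. By (i), $\varphi(0)=0$.

Consider a long tenure $(s,e]$ of $t$, of class $j>k$. Since $A_j\ge D_{j-1}\ge D$, (ii) shows that it is active throughout $W$. It also shows that $\varphi(s)=0$, and that $u-s\ge A_j$ whenever $\varphi(u)\ne0$. By (b), the edges of all long tenures of $t$ contribute energy at most

$$2D\sum_{j>k}jA_j^{-\alpha}\le\frac2V\sum_{j\ge1}j^{-2}\le\frac4V.$$

*Step 4: the other edges.* Write $g_v=\varphi(v)-\varphi(v-1)$, which vanishes outside $W$. An edge $(s,u)$ *crosses* $v$ if $s<v\le u$. In that case its tenure is active at $v$.

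*Case $k=0$.* Let $\varphi$ be the indicator of $t$. The long tenures occupy all slots throughout $W$, so no other edge contributes.

*Case $k\ge2$.* Let $H^-,H^+\ge h_k$ count the frames of type $k$ in $(t-D,t]$ and $(t,t+D]$. Set $g_v=1/H^-$ on the former frames, $g_v=-1/H^+$ on the latter, and $g_v=0$ elsewhere. Then $\sum_vg_v^2\le2/h_k$.

If $g_v\ne0$, the $N-k$ long tenures of $t$ are active at $v$. By (a), the other $k$ tenures active at $v$ have length at most $L_k$. Each has at most one edge of each length. Since $(\varphi(u)-\varphi(s))^2\le(u-s)\sum_{s<v\le u}g_v^2$, the other edges contribute at most

$$\sum_vg_v^2\cdot k\sum_{a\le L_k}a^{1-\alpha}\le\frac{CkL_k^{2-\alpha}}{h_k}=\frac CV.$$

*Case $k=1$.* The long tenures occupy $N-1$ slots throughout $W$. By (a), each frame of type $1$ in $W$ lies in a tenure of the remaining slot of length at most $L_1$.

Among the tenures of that slot with length at most $L_1$, take those contained in $(t-D,t]$ and those contained in $(t,t+D]$. Let their total lengths be $H^-$ and $H^+$. At most two tenures of the slot straddle the ends of each interval, so

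$$H^\pm\ge h_1-2L_1\ge V\max(1,L_1^{1-\alpha}).$$

For each chosen tenure $(s,e]$, set $g_e=(e-s)/H^-$ on the left and $g_e=-(e-s)/H^+$ on the right. All other increments are zero. Apart from edges of long tenures, only the edge $(s,e)$ crosses $e$. Each side therefore contributes

$$\sum\frac{(e-s)^{2-\alpha}}{(H^\pm)^2}\le\frac{\max(1,L_1^{1-\alpha})}{H^\pm}\le\frac1V.$$

In all cases $G_t\le\mathcal E(\varphi)\le C/V$. ∎

**Growth of the scales.** The definitions give $D_1\le CV^{x_1}$. By (3) and induction, $L_j=O(V^{(1+x_{j-1})/\alpha})$ and $D_j=O(V^{x_j})$ for each fixed $j\ge2$. Thus $D_N\le(KV)^{x_N}$ for some $K=K(\alpha,p,N)$.

If $\alpha<1$, then $A_j\le2(j^3VD_{j-1})^{1/\alpha}$ and $D_{j-1}\le h_j$. Hence

$$D_j\le(Cj)^CV^{2/\alpha}D_{j-1}^\rho\qquad(j\ge2).$$

The numbers $d_j=\log(D_j/V^{x_j})$ thus satisfy $d_j\le\rho d_{j-1}+Cj$. Since $\rho>1$ and $x_j\ge\rho^{j-1}$, this gives $d_j\le Cx_j$. So $K$ is independent of $N$ in this case.

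Take $V=(\delta T)^{1/x_N}/K$, which is at least $\delta T^{1/x_N}/K$. If $V<1$, the lower bound on $1+\mathrm{Drift}$ is trivial. Otherwise $D_N\le\delta T$, and Lemma 1 with Proposition 1 gives $\mathrm{Drift}(N,T)\ge cV$. ∎

### A.3 Proof of Theorem 1: Upper Bound

We now use the scales (4).

**Parameters.** We claim that there is $K\ge1$ such that every $V\ge K$ satisfies (5) and $D_N\ge(V/K)^{x_N}$. Moreover, $K$ is independent of $N$ if $\alpha<1$.

For fixed $k$, (4) gives $D_k=\Theta(V^{x_k})$ and $L_k=\Theta(V^{(1+x_{k-1})/\alpha})$. The claim for fixed $N$ then follows from the strict inequalities (3).

For $\alpha<1$, use

$$D_k\ge\tfrac18\,m_k^{-6/\alpha}V^{2/\alpha}D_{k-1}^\rho.$$

Taking logarithms as in A.2 gives $D_k\ge(V/C)^{x_k}$ for all $k$. Now $x_k\ge\rho^{k-1}$, whereas $\log m_k=O(k)$. So for $V$ above a constant, $D_{k-1}$ exceeds any prescribed fixed power of $m_k$, simultaneously for all $k\ge2$. Then $D_1\ge m_1$, and

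$$\frac{L_k}{D_{k-1}}\ge\frac{D_{k-1}^{1/\alpha-1}}{2m_k^{3/\alpha}}\ge m_k,\qquad \frac{D_k}{L_k}\ge\frac{L_k^{1-\alpha}}{2m_k^3}\ge\frac{D_{k-1}^{1-\alpha}}{2m_k^3}\ge m_k.$$

This proves the claim. Take $V=KT^{1/x_N}$, so that $k^*\le N$.

**Feasibility.** A handover occurs only at a level $k\ge2$. It uses two slots while no sub-block is running, so a level-$k$ block never needs more than $k$ slots. By (5), the calibration period of a block of level at least $2$ consists of whole epochs. Every term of (6) is therefore known at a regular time $t$.

The quantity $S_i$ is unbiased for $\theta_{u_i}-\theta_b$. For a sub-block starting at $b'$, $R$ is unbiased for $\theta_{b'}-\theta_{u_i}$. Hence the mean of (6) telescopes to $\theta_t$.

**Error.** Each $X_1(v)$ has variance at most $V$. A level-$k$ handover adds variance at most

$$\big((2L_k)^\alpha+L_k^\alpha\big)\frac{m_k}{L_k}\le5m_kL_k^{\alpha-1}.$$

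Distinct handovers are independent, and a block has fewer than $D_k/L_k$ of them. By (4), every $S_i$ at level $k$ has variance at most $5V/m_k^2$.

In $R^{(k)}$, the mean of the $Y_{u_iv}$ has variance at most $L_k^\alpha m_{k-1}/D_{k-1}\le V/m_k^2$. The mean of the $X_{k-1}(v)$ has standard deviation at most $\sqrt V$ if $k=2$. If $k\ge3$, split it into its $S$ terms and its independent $Y$ terms. Since $L_{k-1}\le L_k$, its standard deviation is at most $\sqrt{5V}/m_{k-1}+\sqrt V/m_k$.

By the triangle inequality in $L^2$, the standard deviation of (6) is at most

$$2\sqrt V+(2\sqrt5+2)\sqrt V\sum_{k\ge2}\frac1{m_k}\le3\sqrt V.$$

So $\mathbb E\|\hat\theta_t-\theta_t\|^2\le18V$. With $r^2=36V/(1-p)$, Markov's inequality shows that a regular frame fails with probability at most $(1-p)/2$.

**Irregular frames.** There are none if $k^*=1$. Otherwise $T>D_{k^*-1}$. Each top-level handover follows a full epoch, so these handovers take at most $T/m_{k^*}$ frames.

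The level-$(k^*-1)$ blocks meeting $[1,T]$ have total length at most $2T$. Within them, the level-$j$ handovers take a fraction at most $1/m_j$, and so do the calibration periods of level-$j$ blocks. The number of irregular frames is thus at most

$$4T\sum_{j\ge1}\frac1{m_j}=\frac{4T}{m_0}\le\frac{(1-p)T}2.$$

The success rate is therefore at least $p$. ∎

### A.4 Proof of Theorem 2

**Lower bound for $\alpha>1$.** Take $\varphi(u)=\min(1,u/t)$. Each of the $NT$ edges contributes at most $T^{2-\alpha}/t^2$. Hence $G_t\le4NT^{1-\alpha}/p^2$ for $t\ge pT/2$, and Proposition 1 applies.

**Lower bound for $\alpha=1$.** The claim is trivial for bounded $T$, so assume $J=\lfloor\log_2(pT/4)\rfloor\ge\frac12\log_2T$. On $\mathbb Z$, define

$$\psi_j(z)=\max(0,1-|z|/2^j),\qquad\psi=\frac1J\sum_{j=0}^{J-1}\psi_j.$$

In $\ell^2(\mathbb Z)$ we have $\|\psi_j\|^2\le2^j$ and $\|\psi_j(\cdot+1)-\psi_j\|^2=2^{1-j}$. Therefore

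$$\|\psi(\cdot+a)-\psi\|\le\frac2J\sum_j\min(2^{j/2},\,a2^{-j/2})\le\frac{C\sqrt a}J.$$

For $t\ge pT/4$, use the potential $\varphi(u)=\psi(u-t)$. Summed over these $t$, each edge contributes at most $C/J^2$, whatever its length. So $\sum_{t\ge pT/4}G_t\le CNT/J^2$. All but $pT/2$ frames thus have $G_t\le CN/J^2$, and Proposition 1 applies.

**Upper bound.** Let $\ell=\lfloor\log_2T\rfloor$ and $\sigma=\sum_{j=0}^{\ell-1}2^{j(\alpha-1)/2}$, so that $\sigma^2\le C\Psi(T)$. For $0\le j<\ell$, put

$$w_j=\min\Big\{2^j,\ \Big\lfloor\max\Big(1,\frac{N2^{j(\alpha-1)/2}}{8\sigma}\Big)\Big\rfloor_2\Big\},\qquad\epsilon_j=\frac{2^{j(\alpha-1)}}{w_j}.$$

The *level-$j$ anchors* are the multiples of $2^j/w_j$, and each is held for $4\cdot2^j$ steps. This uses at most $4\sum_jw_j\le4\ell+N/2\le N$ slots. Also

$$\sum_j\epsilon_j\le\sum_j2^{j(\alpha-2)}+\frac{16\sigma^2}N\le C\Big(1+\frac{\Psi(T)}N\Big).$$

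An interval $I=[i2^j,(i+1)2^j)$ contains $w_j$ level-$j$ anchors. Let $P$ be a set of at least $2^{j-1}$ times that lie after $I$ and within $4\cdot2^j$ of its start. Write $M(I,P)$ for the mean of $Y_{sv}$ over these anchors $s$ and all $v\in P$. It is unbiased for the mean position over $P$ minus the mean position of the anchors. Its variance is at most $32\epsilon_j$.

Put $\hat\theta_1=Y_{01}$. For $t\ge2$, choose $J$ with $2^{J+1}\le t<2^{J+2}$. For $0\le j\le J$, let

$$P_j=(t-2^j,t],\qquad B_j=[0,2^j),\qquad Q_j=[2^j,2^{j+1}).$$

Let $I_j$ be the interval of $2^j$ frames starting at $(\lfloor t/2^j\rfloor-2)2^j$. The $I_j$ are disjoint, and $I_j$ lies before $P_j$ and starts after $t-3\cdot2^j$. The following estimate is therefore available at time $t$:

$$\hat\theta_t=\sum_{j=1}^J\big[M(I_j,P_{j-1})-M(I_j,P_j)\big]+M(B_J,P_J)+\sum_{j=1}^J\big[M(B_{j-1},Q_j)-M(B_j,Q_j)\big].$$

Its mean telescopes to $\theta_t-\theta_0$. The brackets in the first sum are independent because the $I_j$ are disjoint. Those in the last sum are independent because the $Q_j$ are disjoint. The triangle inequality over the three parts gives variance at most $C\sum_j\epsilon_j$, and Markov's inequality completes the proof. ∎

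### A.5 Proof of Proposition 2

If $d(s)>d(s')$, the key of $s'$ exceeds that of $s$ with probability $\lambda_{s'}/(\lambda_s+\lambda_{s'})\le1/q$. With probability at least $1-T^2/q$, no such inversion occurs.

At time $t$ the schedule holds exactly the frames $s<t$ with $d(s)\ge t$, and there are at most $N$ of them. Without inversions, their keys exceed those of all other frames before $t$, so the reservoir contains them. ∎

### A.6 Proof of Theorem 3

Let $Z_m=\sum_{s<m}\lambda_s$, and let $\pi(s,u)$ be the expected number of slots holding frame $s$ at time $u$. For $u\ge N$, the reservoir is distributed as $N$ successive weighted draws [9]. The first $N-1$ draws remove at most the total weight of the last $N-1$ frames. Hence

$$\pi(s,u)\le N\lambda_s/Z_{u-N+1}\qquad(u\ge N). \tag{7}$$

Let $\delta=p/14$ and $L\ge2N$. Call $t$ *fast* if $L\lambda_t\ge Z_{t+1}$, and *slow* otherwise.

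**Fast frames.** Let $F(u)$ count the fast frames in $[1,u]$, and put $\varphi(u)=\min(1,F(u)/(\delta T))$. Fewer than $\delta T$ fast frames have $\varphi(t)<1$.

For an edge $(s,u)$, put $f=F(u)-F(s)$. Since $f\le u-s$, the edge contributes at most $f^{2-\alpha}/(\delta T)^2$ to $\mathcal E(\varphi)$.

If $u-s<N$, then $f\le L$. Otherwise put $m=u-N+1>s$. Each fast $v$ has $Z_{v+1}/Z_v\ge e^{1/L}$, so

$$f\le N+L\ln\frac{Z_m}{Z_{s+1}}\le L\Big(1+\ln\frac{Z_m}{Z_{s+1}}\Big).$$

By (7), the expected sum of $f^{2-\alpha}$ over the edges ending at $u$ is at most

$$NL^{2-\alpha}\Big[1+\sum_{s<m}\frac{\lambda_s}{Z_m}\Big(1+\ln\frac{Z_m}{Z_{s+1}}\Big)^2\Big]\le NL^{2-\alpha}\Big[1+\int_0^1(1-\ln z)^2\,dz\Big]=6NL^{2-\alpha},$$

where the sum is empty for $u<N$. Thus $\mathbb E\,\mathcal E(\varphi)\le6NL^{2-\alpha}/(\delta^2T)$. By Markov's inequality, the expected number of fast frames with

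$$G_t>6NL^{2-\alpha}/(\delta^3T)$$

is at most $2\delta T$.

If $\lambda_t=q^t$ and $L=\max\{2N,q/(q-1)\}$, every frame is fast. Proposition 1 then gives the second claim of the theorem.

**Slow frames.** Assume now that $L\ge N/\delta$. If $t$ is slow, then $(t+1)\lambda_t\ge Z_{t+1}>L\lambda_t$, so $t\ge N$. Moreover,

$$Z_{t-N+1}\ge Z_{t+1}-N\lambda_t\ge L\lambda_t/2.$$

By (7), $\pi(s,t)\le2N/L$ for all $s<t$, and $\pi(t,t+1)\le2N/L$.

Put $a_0=\delta L/N\ge1$. Except with probability $(a_0+1)\cdot2N/L\le4\delta$, frame $t$ is never stored and all frames held at time $t$ have age greater than $a_0$. On this event, the indicator of $t$ gives $G_t\le U_t$, where $U_t$ is the sum of $a^{-\alpha}$ over the slots whose age $a$ exceeds $a_0$. We have

$$\mathbb E\,U_t\le\frac{2N}L\sum_{a_0<a\le L}a^{-\alpha}+NL^{-\alpha}\le C\beta L^{-\alpha},$$

where $\beta$ equals $N$, $N\log2N$ or $N^\alpha$ for $\alpha<1$, $\alpha=1$ or $\alpha>1$, respectively. By Markov's inequality, the expected number of slow frames with $G_t>C\beta L^{-\alpha}/\delta$ is at most $5\delta T$.

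**Choice of $L$.** Take $L=\sqrt{\beta T/N}$. Since $\gamma(N)=\beta^{1-\alpha/2}N^{\alpha/2}$,

$$\beta L^{-\alpha}=NL^{2-\alpha}/T=\gamma(N)\,T^{-\alpha/2}.$$

If $L\ge N/\delta$, then in expectation at most $7\delta T=pT/2$ frames have $G_t>C\gamma(N)T^{-\alpha/2}$, and Proposition 1 gives the first claim. If $L<N/\delta$, then $T^{\alpha/2}/\gamma(N)=L^\alpha/\beta\le C$, and that claim is trivial. ∎
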